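# Strong limit theorems for $U$-statistics on bipartite exchangeable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure behaviour of $U$-statistics computed on a growing row-column exchangeable matrix. For every square-integrable kernel, degenerate or not, we couple the whole sequence of $U$-statistics with a Gaussian chaos built from independent Brownian motions. The coupling implies the known limit theorems in distribution for a fixed model and yields an exact law of the iterated logarithm. The largest fluctuations have order $N^{-d/2}(\log\log N)^{\kappa/2}$, where $d$ is the principal degree and $\kappa$ is the largest number of connected components of a principal support graph. The matrix need not be dissociated, and its two dimensions may grow like different powers of $N$. As an application, we obtain a test of row homogeneity that almost surely makes finitely many errors.

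**MSC2020:** Primary 60F15; secondary 60F17, 60G09, 62G20.

**Keywords:** $U$-statistics, row-column exchangeability, strong invariance principle, law of the iterated logarithm.

## 1. Introduction

**RCE matrices.** A weighted bipartite network can be stored as a real matrix $Y$, with one row per node of the first kind and one column per node of the second kind. The infinite matrix $Y$ is row-column exchangeable (RCE) if permuting finitely many rows, and separately finitely many columns, does not change its law. It is dissociated if submatrices with no common row or column are independent.

**$U$-statistics for RCE matrices.** A kernel is a measurable real function $h$ of a $p\times q$ matrix that is invariant under permutations of the rows and of the columns. Write $[m]=\{1,\dots,m\}$. The associated $U$-statistic is
$$U_{m,n}=\binom mp^{-1}\binom nq^{-1}\sum_{\substack{I\subset[m],\ |I|=p\\ J\subset[n],\ |J|=q}}h(Y_{I,J}).$$
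The main theorem of Le Minh (2021) concerns $p=q=2$, with $m$ and $n$ proportional to $N=m+n$. It states that if $h$ is square-integrable, then $\sqrt N(U_{m,n}-U_\infty)$ converges in distribution to a Gaussian mixture, where $U_\infty$ is the almost sure limit of $U_{m,n}$. The limit law is trivial when the $U$-statistic is degenerate.

For dissociated matrices, the theory of convergence in distribution has since been completed. Le Minh et al. (2023) treat kernels of any size. Le Minh (2024) adapts the graph-indexed decomposition of Janson and Nowicki (1991), and obtains Gaussian limits when the principal support graphs are connected. Le Minh (2026, Theorem 5) shows that, in general, a principal support graph with $k$ components contributes to the $k$-th Wiener chaos.

**Almost sure results.** These theorems describe one network size at a time. Less is known about the trajectory of the statistic as nodes are added.

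For jointly exchangeable arrays, Scott and Huggins (1985) prove a law of the iterated logarithm (LIL), which Davezies et al. (2021) obtain under a second moment. Both use the non-degenerate normalization, so the limit is zero in degenerate cases. Ferber et al. (2019) prove a LIL for subgraph counts in Erdős–Rényi graphs, where the leading term is the number of edges.

For degenerate $U$-statistics of an i.i.d. sequence, almost sure invariance principles go back to Dehling et al. (1986). The LIL under a second moment is due to Arcones and Giné (1995), and necessary and sufficient conditions to Giné et al. (2001) and Adamczak and Latała (2008). There, a completely degenerate kernel of $\ell$ variables gives a factor $(\log\log N)^{\ell/2}$.

This rule fails for matrices, whose cells carry their own randomness. If the entries are i.i.d. and centered, the kernel $Y_{11}Y_{12}Y_{21}Y_{22}$ is completely degenerate in four independent variables. We show that its factor is $(\log\log N)^{1/2}$, not $(\log\log N)^2$.

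**Contribution.** We keep the moment hypothesis of Le Minh (2021) and replace convergence in distribution by an invariance principle that holds both in probability and almost surely, at every order of degeneracy. We deduce the exact LIL and its limit set. The limit laws themselves are not new. To our knowledge, the almost sure approximation, the LIL and the maximal inequality behind them are new for degenerate $U$-statistics on exchangeable arrays.

The main difficulty is that, with only two moments, a few nodes can carry a large share of the sum of squares of the kernel. We control these nodes with a backward martingale argument.

**Outline.** Section 2 states the theorems and derives them from three propositions, which are proven in the appendices. Section 3 gives applications. Section 4 discusses the hypotheses.

## 2. Main result

### 2.1. Asymptotic framework

**Definition 2.1 (Sequence of dimensions).** The integer sequences $(m_N)_{N\ge N_0}$ and $(n_N)_{N\ge N_0}$ are non-decreasing, with $m_{N_0}\ge p$, $n_{N_0}\ge q$ and
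$$m_N+n_N=N,\qquad m_N\sim c_1N^{\beta_1},\qquad n_N\sim c_2N^{\beta_2}$$
for some positive $c_1,c_2,\beta_1,\beta_2$. The *balanced case* is $\beta_1=\beta_2=1$, $c_1=c$, $c_2=1-c$.

Exactly one node is added at each step. The sequences of Le Minh (2021) are balanced, after a shift of the index. The first $m_N$ rows and $n_N$ columns form *window $N$*. We write
$$U_N=U_{m_N,n_N},\qquad L_N=\log\log\max(N,16),\qquad (m)_r=m(m-1)\cdots(m-r+1).$$
We also write $h$ for $h(Y_{[p],[q]})$, and assume throughout that $\mathbb E[h^2]<\infty$.

### 2.2. The Aldous-Hoover decomposition

After enlarging the probability space, we have $Y_{ij}=\phi(\alpha,\xi_i,\eta_j,\zeta_{ij})$ a.s., where $\phi$ is measurable and its arguments are i.i.d. uniform on $[0,1]$ (Aldous, 1981; Kallenberg, 2005, Corollary 7.23). If $Y$ is dissociated, $\alpha$ can be dropped. Set $\theta=\mathbb E[h\mid\alpha]$. We now write the decomposition of Janson and Nowicki (1991) and Le Minh (2024) in an orthonormal basis.

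A *node* is a row or a column. A *site* is a node or a cell. A node site contains only itself, and the cell $(i,j)$ contains row $i$ and column $j$. For a site $x$, let $X_x$ be the corresponding variable $\xi_i$, $\eta_j$ or $\zeta_{ij}$. The *graph* of a finite set of sites has as vertices the nodes contained in these sites, and as edges the cells of the set.

A *pattern* is a map $\gamma$ from the sites to $\{0,1,2,\dots\}$ with finite non-empty support. Its nodes, graph and components are those of its support. With $e_0=1$ and $e_l(t)=\sqrt2\cos(\pi lt)$, put
$$b_\gamma=\prod_xe_{\gamma(x)}(X_x).$$
Together with the constant $1$, the $b_\gamma$ form an orthonormal basis of the square-integrable functions of $X=(X_x)$.

A *type* is an orbit of patterns under row and column permutations. A type $\tau$ has $r=r(\tau)$ rows, $s=s(\tau)$ columns, $k(\tau)$ connected components and $|\mathrm{Aut}\,\tau|$ automorphisms. Let $\mathcal T$ be the set of types with $r\le p$ and $s\le q$, and let $\mathcal C\subset\mathcal T$ be the connected ones. A type is determined by the numbers $\mu_\sigma(\tau)$ of its components of each type $\sigma\in\mathcal C$. Set
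$$\nu_\tau(N)=m_N^rn_N^s,\qquad \tilde\nu_\tau(N)=(m_N)_r(n_N)_s,\qquad w(\tau)=\beta_1r+\beta_2s,\qquad c_\tau=c_1^rc_2^s.$$
Both $\nu_\tau(N)$ and $\tilde\nu_\tau(N)$ are equivalent to $c_\tau N^{w(\tau)}$. Define
$$Q_\tau(N)=\Big(\frac{|\mathrm{Aut}\,\tau|}{\tilde\nu_\tau(N)}\Big)^{1/2}\sum_\gamma b_\gamma,$$
where the sum runs over the $\tilde\nu_\tau(N)/|\mathrm{Aut}\,\tau|$ patterns of type $\tau$ in window $N$. For each $N$, the $Q_\tau(N)$ are orthonormal.

Since $h$ is symmetric, $\hat h_\tau=\mathbb E[hb_\gamma\mid\alpha]$ is the same for all patterns $\gamma$ of type $\tau$ in the first $p$ rows and $q$ columns. A pattern of type $\tau$ in window $N$ lies in a proportion $(p)_r(q)_s/\tilde\nu_\tau(N)$ of the $p\times q$ submatrices. Expanding each $h(Y_{I,J})$ conditionally on $\alpha$ therefore gives
$$U_N-\theta=\sum_{\tau\in\mathcal T}\frac{a_\tau}{\tilde\nu_\tau(N)^{1/2}}Q_\tau(N),\qquad a_\tau=\frac{(p)_r(q)_s\,\hat h_\tau}{|\mathrm{Aut}\,\tau|^{1/2}}.\tag{1}$$
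By Parseval's identity, $\sum_\tau a_\tau^2\le p!\,q!\,\mathbb V[h\mid\alpha]$.

**Definition 2.2.** Set
$$d=\min\{w(\tau):a_\tau\ne0\},\qquad \kappa=\max\{k(\tau):a_\tau\neq0,\ w(\tau)=d\}.$$
If every $a_\tau$ is zero, then $U_N=\theta$ and we set $d=\kappa=1$.

These are functions of $\alpha$. In the balanced dissociated case, $d$ is the principal degree of Le Minh (2024). The graphs of the types with $a_\tau\ne0$ and $w(\tau)=d$ are then the principal support graphs.

### 2.3. Theorems

Let $\mathrm{He}_\mu$ be the monic Hermite polynomial of degree $\mu$, and let
$$\Psi_\tau(z)=\prod_{\sigma\in\mathcal C}\frac{\mathrm{He}_{\mu_\sigma(\tau)}(z_\sigma)}{\sqrt{\mu_\sigma(\tau)!}}.$$
Given independent standard Brownian motions $(B_\sigma)_{\sigma\in\mathcal C}$, independent of $\alpha$, define
$$Z_\sigma(N)=\frac{B_\sigma(\nu_\sigma(N))}{\nu_\sigma(N)^{1/2}},\qquad G_\tau(N)=\Psi_\tau(Z(N)),\qquad W_N=\sum_{w(\tau)=d}a_\tau c_\tau^{-1/2}G_\tau(N).$$
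For each $N$, the $G_\tau(N)$ are orthonormal. Given $\alpha$, the variable $W_N$ is a Gaussian chaos of degree at most $\kappa$, and its law does not depend on $N$.

**Theorem 2.3 (Main theorem).** *Let $Y$ be a RCE matrix. On an extension of the probability space, the $B_\sigma$ can be constructed so that, for every $p\times q$ kernel with $\mathbb E[h^2]<\infty$, the remainder $R_N=N^{d/2}(U_N-\theta)-W_N$ satisfies:*

1. $\displaystyle\max_{N_0\le K\le N}(K/N)^{d/2}|R_K|\to0$ *in probability;*
2. $R_N=o\big((\log\log N)^{\kappa/2}\big)$ *almost surely.*

The first statement implies that $N^{d/2}(U_N-\theta)$ converges in distribution to $W_{N_0}$. The second is precise enough to identify the extreme values of the trajectory. Let $\mathbb B$ be the closed unit ball of $\ell^2(\mathcal C)$, and for $x\in\mathbb B$ let
$$P(x)=\sum_{w(\tau)=d,\ k(\tau)=\kappa}a_\tau c_\tau^{-1/2}\prod_\sigma\frac{x_\sigma^{\mu_\sigma(\tau)}}{\sqrt{\mu_\sigma(\tau)!}}.$$

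**Theorem 2.4 (Law of the iterated logarithm).** *Almost surely, the sequence*
$$\frac{N^{d/2}(U_N-\theta)}{(2\log\log N)^{\kappa/2}}$$
*is bounded and its set of limit points is $P(\mathbb B)$. This is a compact interval containing $0$, and it differs from $\{0\}$ whenever $\mathbb V[h\mid\alpha]>0$. If $\kappa=1$, it equals $[-\sqrt v,\sqrt v]$, where $v=\lim_N N^d\,\mathbb V[U_N\mid\alpha]$.*

**Theorem 2.5 (Maximal inequality).** *There is a constant $C$, depending only on $p$, $q$ and the sequence of dimensions, such that*
$$\mathbb E\Big[\sup_{N\ge N_0}\frac{N^{d/2}|U_N-\theta|}{L_N^{\kappa/2}}\ \Big|\ \alpha\Big]\le C\,\mathbb V[h\mid\alpha]^{1/2}\quad\text{a.s.}$$

The next corollary contains the main theorem of Le Minh (2021).

**Corollary 2.6.** *In the balanced case, let*
$$V=\frac{p^2}c\,\mathbb V\big[\mathbb E[h\mid\alpha,\xi_1]\,\big|\,\alpha\big]+\frac{q^2}{1-c}\,\mathbb V\big[\mathbb E[h\mid\alpha,\eta_1]\,\big|\,\alpha\big].$$
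*Then $\sqrt N(U_N-\theta)$ converges in distribution to the law with characteristic function $\mathbb E[e^{-t^2V/2}]$, and*
$$\limsup_N\ \pm\frac{\sqrt N(U_N-\theta)}{\sqrt{2\log\log N}}=\sqrt V\quad\text{a.s.}$$
*For $p=q=2$, the variables $\theta$ and $V$ are almost surely the limit $U_\infty$ and the variance $V$ of Le Minh (2021).*

### 2.4. Proof of Theorems 2.3 and 2.5

We use two propositions, proven in Appendices B and C.

**Proposition 2.7.** *Let $y=(y_\tau)_{\tau\in\mathcal T}$ be deterministic, square-summable, and supported by types with at most $k$ components. Then*
$$\mathbb E\sup_NL_N^{-k/2}\Big|\sum_\tau y_\tau Q_\tau(N)\Big|+\mathbb E\sup_NL_N^{-k/2}\Big|\sum_\tau y_\tau G_\tau(N)\Big|\le C\|y\|_2,$$
*where $C$ depends only on $p$, $q$ and the sequence of dimensions.*

**Proposition 2.8.** *The $B_\sigma$ can be constructed so that $(X,(B_\sigma))$ is independent of $\alpha$ and $Q_\tau(N)-G_\tau(N)\to0$ a.s. for every $\tau\in\mathcal T$.*

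By independence, we may fix $\alpha$ and treat $a_\tau$, $d$ and $\kappa$ as constants. The unconditional statements then follow from Fubini's theorem and dominated convergence.

*Proof of Theorem 2.5.* Group the terms of (1) according to the finitely many values of $(r,s)$, and apply Proposition 2.7 to each group. For groups with $w=d$, take $k=\kappa$. For groups with $w>d$, take $k=p+q$, and note that $N^{(d-w)/2}L_N^{(p+q)/2}$ is bounded. ∎

*Proof of Theorem 2.3.* For $w(\tau)=d$, set $y_\tau=a_\tau c_\tau^{-1/2}$ and write
$$N^{d/2}\tilde\nu_\tau(N)^{-1/2}=c_\tau^{-1/2}(1+\epsilon_\tau(N)).$$
Here $\epsilon_\tau(N)\to0$, and it depends on $\tau$ only through $(r,s)$. Let $\mathcal S$ be a finite set of types with $w=d$. By (1), $R_N=R_N^1+R_N^2+R_N^3+R_N^4$, where
$$R^1_N=\sum_{w(\tau)>d}\frac{N^{d/2}a_\tau}{\tilde\nu_\tau(N)^{1/2}}Q_\tau(N),\qquad R_N^2=\sum_{\tau\in\mathcal S}y_\tau\big(Q_\tau(N)-G_\tau(N)\big),$$
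$$R^3_N=\sum_{w(\tau)=d}\epsilon_\tau(N)y_\tau Q_\tau(N),\qquad R_N^4=\sum_{w(\tau)=d,\ \tau\notin\mathcal S}y_\tau\big(Q_\tau(N)-G_\tau(N)\big).$$
Proposition 2.7 gives $R^1_N\to0$ and $R_N^3=o(L_N^{\kappa/2})$ a.s., and Proposition 2.8 gives $R_N^2\to0$ a.s. Applying Proposition 2.7 to $R_N^4$, we get
$$\mathbb E\limsup_NL_N^{-\kappa/2}|R_N|\le C\|y\mathbf 1_{\mathcal S^c}\|_2.$$
The left side does not depend on $\mathcal S$, so it is zero. This proves the second statement.

For the first, note that $x_K\to0$ implies $\max_{K\le N}(K/N)^{d/2}|x_K|\to0$. This handles $R^1$ and $R^2$. The sequences $\tilde\nu_\tau^{1/2}Q_\tau$ and $\nu_\tau^{1/2}G_\tau$ are martingales (Appendix A). So for any $y'$ supported by types with $w=d$, Doob's inequality applied to each group $(r,s)$ gives
$$\mathbb E\max_{K\le N}(K/N)^d\Big|\sum_\tau y'_\tau Q_\tau(K)\Big|^2\le C\|y'\|_2^2,$$
and likewise with $G_\tau$. The contribution of $R^4$ is thus at most $C\|y\mathbf 1_{\mathcal S^c}\|_2$ in $L^2$, uniformly in $N$. For $R^3$, split the maximum at a fixed $K_0$. The part $K\le K_0$ tends to zero, and the part $K>K_0$ is at most $C\|y\|_2\sup_{K>K_0,\tau}|\epsilon_\tau(K)|$ in $L^2$. Let $N\to\infty$, then let $K_0$ and $\mathcal S$ increase. ∎

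### 2.5. Proof of Theorem 2.4

The following variant of Strassen's (1964) theorem is proven in Appendix D.

**Proposition 2.9.** *For every finite $\mathcal D\subset\mathcal C$, the sequence $(2L_N)^{-1/2}(Z_\sigma(N))_{\sigma\in\mathcal D}$ is a.s. bounded, and its set of limit points is the closed unit ball of $\mathbb R^{\mathcal D}$.*

*Proof of Theorem 2.4.* Fix $\alpha$. By Theorem 2.3, it suffices to study $W_N/(2L_N)^{\kappa/2}$. Let $y$ and $\mathcal S$ be as above, and let $W_N^{\mathcal S}$ and $P^{\mathcal S}$ be the sums defining $W_N$ and $P$ restricted to $\mathcal S$. Hermite polynomials are monic, so Proposition 2.9 gives
$$(2L_N)^{-\kappa/2}W_N^{\mathcal S}=P^{\mathcal S}\big((2L_N)^{-1/2}Z(N)\big)+o(1)\quad\text{a.s.}$$
This sequence is bounded and has limit set $P^{\mathcal S}(\mathbb B)$.

By Proposition 2.7, $\sup_NL_N^{-\kappa/2}|W_N-W_N^{\mathcal S}|\to0$ a.s. along a suitable sequence of sets $\mathcal S$ exhausting the types with $w=d$. The multinomial formula gives
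$$\sum_{k(\tau)=\kappa}\prod_\sigma\frac{x_\sigma^{2\mu_\sigma(\tau)}}{\mu_\sigma(\tau)!}\le\frac{\|x\|_2^{2\kappa}}{\kappa!}.$$
By Cauchy–Schwarz, $P^{\mathcal S}\to P$ uniformly on $\mathbb B$. The limit set of $W_N/(2L_N)^{\kappa/2}$ is therefore the closure of $P(\mathbb B)$.

The uniform convergence also makes $P$ weakly continuous on the weakly compact convex set $\mathbb B$. Hence $P(\mathbb B)$ is a compact interval, and it contains $P(0)=0$. If $\mathbb V[h\mid\alpha]>0$, some coefficient of $P$ is non-zero. Distinct types give distinct monomials, so the restriction of $P$ to suitable finitely many coordinates is a non-zero polynomial.

Finally, if $\kappa=1$, then $P$ is linear with norm $\|y\|_2$, and $\|y\|_2^2=v$ by (1). ∎

### 2.6. Proof of Corollary 2.6

The types with $w=1$ consist of a single row or a single column. By Parseval's identity, $\sum_{w(\tau)=1}a_\tau^2/c_\tau=V$. On $\{V>0\}$ we have $d=\kappa=1$, and $W_N\sim\mathcal N(0,V)$ given $\alpha$. On $\{V=0\}$, either $d\ge2$ or $U_N=\theta$, so $\sqrt N(U_N-\theta)\to0$ a.s. by Theorem 2.5. Theorems 2.3 and 2.4 now give both limits.

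Le Minh (2021) defines the limit and the variance by conditioning on $\mathcal F_\infty=\bigcap_N\sigma(U_{m,n}:m\ge m_N,\ n\ge n_N)$. The variable $\theta=\lim U_N$ is $\mathcal F_\infty$-measurable up to null sets, and so is $V$, by the LIL just proven.

An event of $\mathcal F_\infty$ is invariant under finite permutations of the rows and columns of $X$. Given $\alpha$, the coefficients of its indicator on the $b_\gamma$ are constant on infinite orbits, hence zero. So $\mathcal F_\infty\subset\sigma(\alpha)$ up to null sets, and $\mathbb E[h\mid\mathcal F_\infty]=\theta$.

Let $h'$ be the kernel evaluated on a quadruplet that shares exactly row $1$, and no column, with the first quadruplet. Then $\mathrm{Cov}(h,h'\mid\alpha)=\mathbb V[\mathbb E[h\mid\alpha,\xi_1]\mid\alpha]$, and $\mathrm{Cov}(h,h'\mid\mathcal F_\infty)$ is the conditional expectation of this variable given $\mathcal F_\infty$. The same holds for columns. The variance of Le Minh (2021) is thus $\mathbb E[V\mid\mathcal F_\infty]=V$. ∎

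## 3. Applications

### 3.1. Testing row homogeneity in a growing network

In the Poisson-BEDD model, the entries are conditionally independent Poisson variables with means $\lambda f(\xi_i)g(\eta_j)$. Here $\lambda>0$ is constant, and $f,g\ge0$ are bounded with integral $1$. The kernel
$$h=\tfrac12(Y_{11}-Y_{21})(Y_{12}-Y_{22})$$
has mean $\lambda^2(\int f^2-1)$. This is zero under $\mathcal H_0:f\equiv1$ and positive otherwise. Le Minh (2021) points out that this kernel is degenerate under $\mathcal H_0$.

Under $\mathcal H_0$, put $\bar Y_{ij}=Y_{ij}-\lambda g(\eta_j)$. Then
$$U_N=\frac1{m_N(n_N)_2}\sum_{i}\sum_{j\ne j'}\bar Y_{ij}\bar Y_{ij'}-\frac1{(m_N)_2(n_N)_2}\sum_{i\ne i'}\sum_{j\ne j'}\bar Y_{ij}\bar Y_{i'j'}.$$
Since $\mathbb E[\bar Y_{ij}\mid\eta_j]=0$, the first term involves only patterns whose graph is one row joined to two columns. Its variance is $2\lambda^2/(m_N(n_N)_2)$. The second term involves only patterns with two rows and two columns. Hence $d=\beta_1+2\beta_2$ and $\kappa=1$, and Theorem 2.4 gives
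$$\limsup_N\ \pm\frac{n_N\sqrt{m_N}\;U_N}{2\lambda\sqrt{\log\log N}}=1\quad\text{a.s.}$$

Let $\hat\lambda_N$ be the mean of the observed entries, which tends to $\lambda$ a.s. Fix $\epsilon>0$, and reject $\mathcal H_0$ at step $N$ when
$$n_N\sqrt{m_N}\,U_N>2(1+\epsilon)\hat\lambda_N\sqrt{L_N}.$$
Almost surely, this test makes finitely many errors, whether or not $\mathcal H_0$ holds. With $1-\epsilon$ in place of $1+\epsilon$, it would reject a true null hypothesis infinitely often.

### 3.2. Two motifs with the same rate

Let the entries be i.i.d. with mean $0$ and variance $1$. The kernels $Y_{11}Y_{12}Y_{21}Y_{22}$ and $\frac12(Y_{11}Y_{22}+Y_{12}Y_{21})$ give $U$-statistics with variances $4/((m_N)_2(n_N)_2)$ and $2/((m_N)_2(n_N)_2)$.

The graph of the first is a cycle, so $\kappa=1$. The sequence $m_Nn_NU_N/\sqrt{2\log\log N}$ has limit set $[-2,2]$.

The graph of the second consists of two disjoint edges, so $\kappa=2$. Writing $Y_{ij}=\sum_{l\ge1}y_le_l(\zeta_{ij})$, we find $P(x)=(c_1c_2)^{-1}(\sum_ly_lx_l)^2$, where $x_l$ is the coordinate of the single cell with label $l$. The sequence $m_Nn_NU_N/(2\log\log N)$ has limit set $[0,1]$.

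## 4. Discussion

**Moments.** The theorems include means of i.i.d. variables, obtained when $p=q=1$ and $Y_{ij}$ depends only on $\xi_i$. In that case the LIL requires a finite variance (Strassen, 1966). Moreover, the almost sure error of order $o(\sqrt{\log\log N})$ cannot be improved under a finite variance alone (Major, 1976). In this sense, both the hypothesis and the error in Theorem 2.3 are optimal.

**Growth of the dimensions.** Some lower bound on the smaller dimension is necessary. Take i.i.d. standard Gaussian entries and $h=Y_{11}Y_{12}$, whose graph is connected. Suppose that $m_N\to\infty$ with $m_N=o(L_N)$. Then
$$\frac{U_N}{\mathbb V[U_N]^{1/2}}\ge\frac{\big(\sum_{j\le n_N}Y_{1j}\big)^2-\sum_{i\le m_N,\,j\le n_N}Y_{ij}^2}{\sqrt{2m_N(n_N)_2}}.$$
By the classical LIL and the law of large numbers, the right side exceeds $L_N/(2\sqrt{m_N})$ infinitely often. This is of larger order than $\sqrt{L_N}$. We do not determine the weakest growth condition under which Theorem 2.4 holds.

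## Appendix A. Martingales and moment bounds

Let $\mathcal A_N$ be generated by the $X_x$ in window $N$. A pattern in window $N$ but not in window $N-1$ has a site containing the new node. The variable at that site is independent of $\mathcal A_{N-1}$ and of the other sites. Therefore
$$M_\tau(N)=\tilde\nu_\tau(N)^{1/2}Q_\tau(N)$$
is an $(\mathcal A_N)$-martingale.

The process $t^{\mu/2}\mathrm{He}_\mu(B_\sigma(t)/\sqrt t)$ is a martingale, and $\nu_\tau=\prod_\sigma\nu_\sigma^{\mu_\sigma(\tau)}$. So $\nu_\tau(N)^{1/2}G_\tau(N)$ is a martingale for the filtration generated by the $B_\sigma(t)$ with $t\le\nu_\sigma(N)$.

We use hypercontractivity (Bonami, 1970; Janson, 1997, Chapter 5). If $F$ is a polynomial of degree at most $k$ in independent Gaussian variables, or in independent random signs, then $\|F\|_\rho\le(\rho-1)^{k/2}\|F\|_2$ for $\rho\ge2$. This extends to $L^2$ limits.

**Symmetrization.** Let $X'$ be an independent copy of $X$, and let $(\varepsilon_x)$ be independent uniform signs indexed by the sites. Let $H$ be a finite set of sites. A function $f$ of $(X_x)_{x\in H}$ is *canonical* if its integral in each variable vanishes. Put
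$$\tilde f=\sum_{A\subset H}(-1)^{|A|}f\big((X'_x)_{x\in A},(X_x)_{x\in H\setminus A}\big).$$
Then $\mathbb E[\tilde f\mid X]=f$ and $\|\tilde f\|_2\le2^{|H|}\|f\|_2$. Exchanging $X_x$ and $X'_x$ wherever $\varepsilon_x=-1$ preserves the law of $(X,X')$. It multiplies $\tilde f$ by $\prod_{x\in H}\varepsilon_x$, simultaneously for all $H$ and $f$. By Jensen's inequality, the expectation of a convex function of canonical variables does not decrease when each $f$ is replaced by $\tilde f\prod_{x\in H}\varepsilon_x$.

**Lemma A.1.** *For $\rho\ge2$ and every finite set $\Gamma$ of patterns of type $\tau\in\mathcal T$, we have $\|\sum_{\gamma\in\Gamma}b_\gamma\|_\rho\le C_{\tau,\rho}|\Gamma|^{1/2}$.*

*Proof.* Symmetrize, and apply hypercontractivity to the signs given $(X,X')$. The $\tilde b_\gamma$ are uniformly bounded, and at most $p!\,q!$ patterns of type $\tau$ have the same support. ∎

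**Lemma A.2.** *Let $\rho_j=2\log(j+2)$ for $j\ge1$. If $\Lambda_j\ge0$ and $\|\Lambda_j\|_{\rho_j}\le K$ for all $j$, then $\mathbb E\sup_j\Lambda_j\le2eK$.*

*Proof.* We have $\sup_j\Lambda_j\le eK\big(1+\sum_j(\Lambda_j/(eK))^{\rho_j}\big)$ and $\sum_je^{-\rho_j}\le1$. ∎

## Appendix B. Maximal inequality

This appendix proves Proposition 2.7. Constants depend only on $p$, $q$ and the sequence of dimensions. Put $N_j=2^jN_0$. For $N_{j-1}\le N\le N_j$, we have $L_N\asymp\rho_j$ and $\nu_\tau(N)\asymp\tilde\nu_\tau(N)\asymp\tilde\nu_\tau(N_j)$.

Fix a non-empty set $H$ of $\ell$ sites in the first $p$ rows and $q$ columns, and suppose its graph has $k$ components. An *embedding* $\iota$ is an injective map on the nodes of $H$ that sends rows to rows and columns to columns. It acts on the sites of $H$ in the obvious way. Let $I_N$ be the set of embeddings into window $N$, and set $\varepsilon_\iota=\prod_{x\in H}\varepsilon_{\iota x}$.

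We use the moment bound of Latała (2006), in the form given for sub-Gaussian variables by Adamczak and Wolff (2015, Theorem 1.4). Let $(t_z)$ be a finitely supported array indexed by tuples of sites $z=(z_x)_{x\in H}$, which vanishes unless the $z_x$ are distinct. Then, for $\rho\ge2$,
$$\Big\|\sum_zt_z\prod_{x\in H}\varepsilon_{z_x}\Big\|_\rho\le C_\ell\sum_{\mathcal P}\rho^{|\mathcal P|/2}\|t\|_{\mathcal P},\qquad \|t\|_{\mathcal P}=\sup\sum_zt_z\prod_{A\in\mathcal P}\psi_A\big((z_x)_{x\in A}\big).\tag{2}$$
Here $\mathcal P$ runs over the partitions of $H$, and the supremum is over arrays $\psi_A$ of Euclidean norm at most $1$.

**Lemma B.1.** *For real numbers $(t_\iota)_{\iota\in I_N}$ and $\rho\ge2$,*
$$\Big\|\sum_\iota t_\iota\varepsilon_\iota\Big\|_\rho\le C\rho^{k/2}\Big(\sum_\iota t_\iota^2\Big)^{1/2}+C\rho^{\ell/2}\max_{u,i}\Big(\sum_{\iota(u)=i}t_\iota^2\Big)^{1/2},$$
*where $u$ runs over the nodes of $H$ and $i$ over their possible images.*

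*Proof.* The tuple $z=(\iota x)_{x\in H}$ determines $\iota$, so (2) applies with $t_z=t_\iota$ on these tuples and $t_z=0$ elsewhere. Cauchy–Schwarz gives $\|t\|_{\mathcal P}\le(\sum t_\iota^2)^{1/2}$. We use this bound when $|\mathcal P|\le k$.

If $|\mathcal P|>k$, some component has sites in two different blocks. By connectedness, there are sites $x\in A$ and $x'\in A'$, in blocks $A\ne A'$, that contain a common node $u$. Let $\psi_A^i$ be the restriction of $\psi_A$ to the tuples for which the node of $z_x$ corresponding to $u$ is $i$. Define $\psi^i_{A'}$ in the same way using $x'$. Applying Cauchy–Schwarz for each $i$, the multilinear form in (2) is at most
$$\sum_i\Big(\sum_{\iota(u)=i}t_\iota^2\Big)^{1/2}\|\psi_A^i\|_2\,\|\psi^i_{A'}\|_2\le\max_i\Big(\sum_{\iota(u)=i}t_\iota^2\Big)^{1/2}.$$
The last step holds because $\sum_i\|\psi_A^i\|_2^2\le1$, and likewise for $A'$. ∎

The next lemma is the central estimate. Symmetrizing and then controlling the squared kernel follows Arcones and Giné (1995), and truncating partial second moments is in the spirit of Giné et al. (2001). The additional ingredient is the counting bound (4).

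**Lemma B.2.** *Let $f\in L^2([0,1]^H)$ be canonical, and let $f_\iota=f((X_{\iota x})_{x\in H})$. Then*
$$\mathbb E\sup_N\big(|I_N|L_N^k\big)^{-1/2}\Big|\sum_{\iota\in I_N}f_\iota\Big|\le C\|f\|_2.$$

*Proof.* By symmetrization and homogeneity, it is enough to show that
$$\mathbb E\sup_{j\ge1}\big(|I_{N_j}|\rho_j^k\big)^{-1/2}\max_{N\le N_j}\Big|\sum_{\iota\in I_N}F_\iota\varepsilon_\iota\Big|\le C,\tag{3}$$
where $F_\iota=\tilde f_\iota$ is normalized so that $\mathbb E[F_\iota^2]=1$.

*Step 1: loads of the nodes.* For a node $u$ of $H$, let $m_j^u$ be $m_{N_j}$ if $u$ is a row and $n_{N_j}$ if it is a column. For $i\le m_j^u$, define
$$y_{j,u,i}=\frac1{|I_{N_j}|}\sum_{\iota\in I_{N_j},\ \iota(u)=i}F_\iota^2,\qquad A_j=\frac1{|I_{N_j}|}\sum_{\iota\in I_{N_j}}F_\iota^2.$$
The average $A_j$ is the conditional expectation of one fixed $F_{\iota}^2$, given the events invariant under the row and column permutations of window $N_j$. So it is a backward martingale with mean $1$. With $A^*=\sup_jA_j$, Doob's inequality gives $\mathbb P(A^*>t)\le1/t$, hence $\mathbb E\sqrt{A^*}\le2$.

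We claim that, for all $t>0$,
$$\mathbb E\,\#\{(j,u,i):y_{j,u,i}>t\}\le C/t.\tag{4}$$
Fix $u$, and fix $\iota_0\in I_{N_1}$ with $\iota_0(u)=1$. Let $\mathcal H_j$ be the $\sigma$-field of events invariant under the permutations of window $N_j$ that fix the node $\iota_0(u)$. These $\sigma$-fields decrease. The permutations act transitively on $\{\iota\in I_{N_j}:\iota(u)=1\}$, so
$$m_j^u\,y_{j,u,1}=\mathbb E[F_{\iota_0}^2\mid\mathcal H_j].$$
Fix $J$. Let $E_j$ be the event that $j$ is the largest index in $[J]$ with $y_{j,u,1}>t$. Then $E_j\in\mathcal H_j$, so
$$t\,m_j^u\,\mathbb P(E_j)\le\mathbb E[F_{\iota_0}^2\mathbf 1_{E_j}].$$
The events $E_j$ are disjoint. Also $\sum_{j'\le j}m_{j'}^u\le Cm_j^u$, by Definition 2.1. Therefore
$$\sum_{j\le J}m_j^u\,\mathbb P(y_{j,u,1}>t)\le C\sum_{j\le J}m_j^u\,\mathbb P(E_j)\le C/t.$$
The law of $y_{j,u,i}$ does not depend on $i$. Letting $J\to\infty$ and summing over $u$ proves (4).

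*Step 2: light embeddings.* Call $\iota\in I_{N_j}$ *light at stage $j$* if $y_{j,u,\iota(u)}\le\rho_j^{-\ell}$ for all $u$, and *heavy* otherwise. Let $\Lambda_j$ and $\Lambda'_j$ be the $j$-th term of the supremum in (3), with the sum restricted to light and to heavy embeddings respectively. Given $(X,X')$ and $j$, both restricted sums are martingales in $N$, as functions of the signs.

For $t_\iota=F_\iota\mathbf 1\{\iota\text{ light}\}$, we have
$$\sum_\iota t_\iota^2\le|I_{N_j}|A^*,\qquad \max_{u,i}\sum_{\iota(u)=i}t_\iota^2\le|I_{N_j}|\rho_j^{-\ell}.$$
By Doob's inequality and Lemma B.1, the conditional $L^{\rho_j}$ norm of $\Lambda_j$ is at most $C(\sqrt{A^*}+1)$. Lemma A.2, applied conditionally, gives $\mathbb E\sup_j\Lambda_j\le C$.

*Step 3: heavy embeddings.* At most $p!\,q!$ embeddings map $H$ to the same set of sites. Doob's $L^2$ inequality thus gives
$$\mathbb E[\Lambda_j'^2\mid X,X']\le\frac C{\rho_j}\sum_{u,i}y_{j,u,i}\mathbf 1\{y_{j,u,i}>\rho_j^{-\ell}\}\le C\sum_{u,i}y_{j,u,i}\min\big(1,y_{j,u,i}^{1/\ell}\big).$$
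Sum over $j$ and take square roots. Writing $y=y_{j,u,i}$, with sums over all triples $(j,u,i)$, we obtain
$$\mathbb E\sup_j\Lambda'_j\le C\Big(\mathbb E\sum_{y\le1}y^{1+1/\ell}\Big)^{1/2}+C\,\mathbb E\sum_{y>1}y^{1/2}.$$
By (4), the first expectation is at most $C\int_0^1t^{1/\ell-1}dt$, and the second is at most $C+C\int_1^\infty t^{-3/2}dt$. Both are finite, which proves (3). ∎

*Proof of Proposition 2.7.* For each $\tau\in\mathcal T$, choose a representative $\gamma_\tau$ in the first $p$ rows and $q$ columns. There are finitely many possible supports. So we may assume that all the $\gamma_\tau$ with $y_\tau\ne0$ have the same support $H$, which has at most $k$ components.

The function $f=\sum_\tau y_\tau|\mathrm{Aut}\,\tau|^{-1/2}b_{\gamma_\tau}$ is canonical, with $\|f\|_2\le\|y\|_2$, and
$$\sum_\tau y_\tau Q_\tau(N)=|I_N|^{-1/2}\sum_{\iota\in I_N}f_\iota.$$
Lemma B.2 bounds the first term of the proposition.

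For the second, $\nu_\tau(N)$ is now a common value $\nu(N)$, and $\nu(N)^{1/2}\sum_\tau y_\tau G_\tau(N)$ is a martingale. By Doob's inequality and hypercontractivity, its maximum over $N\le N_j$ has $L^{\rho_j}$ norm at most $2\nu(N_j)^{1/2}\rho_j^{k/2}\|y\|_2$. Lemma A.2 concludes. ∎

## Appendix C. Coupling with Brownian motions

This appendix proves Proposition 2.8. Constants may now depend on the finitely many types under consideration. Put $\underline m_N=\min(m_N,n_N)$.

We use the following count twice. Consider tuples of patterns of given types in window $N$, with $R$ rows and $S$ columns in total, counted with multiplicity. Suppose that each node used appears in at least two patterns, and that some node appears in at least three. There are then at most $R/2$ distinct rows and $S/2$ distinct columns, and one of these two bounds improves by $1/2$. So the number of such tuples is
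$$O\big(m_N^{R/2}n_N^{S/2}\underline m_N^{-1/2}\big).\tag{5}$$

The first lemma is a bipartite form of the Hermite structure found by Janson and Nowicki (1991) and Janson (1994).

**Lemma C.1.** *For each $\tau\in\mathcal T$, we have $\mathbb E\big[\big(Q_\tau(N)-\Psi_\tau((Q_\sigma(N))_{\sigma\in\mathcal C})\big)^2\big]=O(\underline m_N^{-1/2})$.*

*Proof.* We show that, for any $\tau_1,\dots,\tau_l\in\mathcal T$,
$$\mathbb E\prod_iQ_{\tau_i}(N)=\mathbb E\prod_iG_{\tau_i}(N)+O(\underline m_N^{-1/2}).\tag{6}$$
The lemma follows by expanding the square, since the same expression with $G$ in place of $Q$ is zero.

Write $Q_\tau=(|\mathrm{Aut}\,\tau|\tilde\nu_\tau)^{-1/2}\sum_\iota b_{\iota\gamma_\tau}$, where $\iota$ runs over the embeddings of a representative, and expand the product. A term has zero mean unless each site used lies in at least two supports. By (5), the terms in which some node is used three times or more contribute $O(\underline m_N^{-1/2})$.

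Suppose that each node is used exactly twice and that the mean is non-zero. Then each site lies in exactly two supports, with equal labels, and the mean is $1$. Two sites of one pattern that have a common node are shared with the same second pattern. By connectedness, each component coincides with a component of exactly one other pattern.

Let $\Pi$ be the number of ways to pair all the components, so that each pair has a common type and comes from two different indices $i$. Each pair of type $\sigma$ can be identified in $|\mathrm{Aut}\,\sigma|$ ways. The resulting nodes can be placed in $(m_N)_{R/2}(n_N)_{S/2}$ ways. Since $|\mathrm{Aut}\,\tau|=\prod_\sigma\mu_\sigma(\tau)!\,|\mathrm{Aut}\,\sigma|^{\mu_\sigma(\tau)}$, these terms contribute
$$\Pi\prod_{i,\sigma}(\mu_\sigma(\tau_i)!)^{-1/2}+O(\underline m_N^{-1}).$$
The main term equals $\mathbb E\prod_iG_{\tau_i}(N)$, by the diagram formula for Hermite polynomials (Janson, 1997, Chapter 3). This proves (6). ∎

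Let $D_\sigma(N)=M_\sigma(N)-M_\sigma(N-1)$. Let $g_N$ be $m_N$ if step $N$ adds a row, and $n_N$ otherwise. Orthonormality and Lemma A.1 give
$$\mathbb E[D_\sigma(N)D_{\sigma'}(N)]=\mathbf 1_{\sigma=\sigma'}\big(\tilde\nu_\sigma(N)-\tilde\nu_\sigma(N-1)\big),\qquad\|D_\sigma(N)\|_4^2\le C\,\frac{\nu_\sigma(N)}{g_N}.\tag{7}$$

**Lemma C.2.** *For $\sigma,\sigma'\in\mathcal C$,*
$$\mathbb V\big[\mathbb E[D_\sigma(N)D_{\sigma'}(N)\mid\mathcal A_{N-1}]\big]\le C\,\nu_\sigma(N)\nu_{\sigma'}(N)\,g_N^{-2}\,\underline m_N^{-1/2}.$$

*Proof.* Let $u$ be the new node. Call a site *new* if it contains $u$, and *old* otherwise. The variance is a constant times a sum of bounded terms
$$\mathrm{Cov}\big(\mathbb E[b_{\gamma_1}b_{\gamma_2}\mid\mathcal A_{N-1}],\ \mathbb E[b_{\gamma_3}b_{\gamma_4}\mid\mathcal A_{N-1}]\big).$$
All four patterns contain $u$, with $\gamma_1,\gamma_3$ of type $\sigma$ and $\gamma_2,\gamma_4$ of type $\sigma'$. A term vanishes unless the following three conditions hold:

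- $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4$ on the new sites;
- every old site used lies in at least two supports;
- some old site is used both by $\gamma_1$ or $\gamma_2$, and by $\gamma_3$ or $\gamma_4$.

In particular, every node other than $u$ that is used appears in at least two patterns. Suppose that each appears in exactly two. The neighbours of $u$ in $\gamma_1$ belong to $\gamma_2$. If a node $v\ne u$ belongs to both $\gamma_1$ and $\gamma_2$, then every old edge of $\gamma_1$ at $v$ must be shared with $\gamma_2$, so its other end belongs to $\gamma_2$ too. By connectedness and symmetry, $\gamma_1$ and $\gamma_2$ have the same nodes. They then share no node other than $u$ with $\gamma_3$ or $\gamma_4$, which contradicts the third condition.

So some node other than $u$ is used at least three times. Applying (5) to the nodes other than $u$ gives the bound. ∎

We couple the martingales block by block, using the following result.

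**Theorem C.3 (Berkes and Philipp, 1979, Theorem 1).** *Let $S_j$ be $\mathbb R^{D_j}$-valued random vectors adapted to an increasing filtration $(\mathcal G_j)$. Let $\mathcal N_j$ be laws on $\mathbb R^{D_j}$, with characteristic functions $\hat{\mathcal N}_j$. Suppose that $T_j\ge10^8D_j$, that $\mathcal N_j(|x|>T_j/4)\le\delta_j$, and that*
$$\mathbb E\big|\mathbb E[e^{\mathrm i\langle\omega,S_j\rangle}\mid\mathcal G_{j-1}]-\hat{\mathcal N}_j(\omega)\big|\le\lambda_j\qquad\text{for }|\omega|\le T_j.$$
*Then $(S_j)$ can be realized together with independent vectors $S'_j\sim\mathcal N_j$ such that, from the second index on, $\mathbb P(|S_j-S'_j|\ge\epsilon_j)\le\epsilon_j$, where*
$$\epsilon_j=16D_jT_j^{-1}\log T_j+4\lambda_j^{1/2}T_j^{D_j}+\delta_j.$$

*Proof of Proposition 2.8.*

*Step 1: blocks.* Let $t_j=\min\{N\ge N_0:m_Nn_N\ge e^{\sqrt j}\}$ and $\delta=\min(\beta_1,\beta_2)/(\beta_1+\beta_2)$. One step multiplies $m_Nn_N$ by at most $1+1/\underline m_N$. It follows that $m_{t_j}n_{t_j}=e^{\sqrt j}(1+O(e^{-\delta\sqrt j}))$. Both dimensions are non-decreasing, so
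$$\underline m_{t_j}\asymp e^{\delta\sqrt j},\qquad\nu_\tau(t_j)\asymp e^{w(\tau)\sqrt j/(\beta_1+\beta_2)},\qquad\frac{\nu_\tau(t_j)}{\nu_\tau(t_{j-1})}=1+O(j^{-1/2}).\tag{8}$$
The same holds for $\tilde\nu_\tau$. Since $1/g\le\log(g/(g-1))$, we also have
$$\sum_{t_{j-1}<N\le t_j}\frac1{g_N}\le\log\frac{m_{t_j}n_{t_j}}{m_{t_{j-1}}n_{t_{j-1}}}\le C.\tag{9}$$

*Step 2: conditional characteristic functions.* Enumerate $\mathcal C$, and fix $D$. Let $S_j\in\mathbb R^D$ have coordinates
$$\nu_\sigma(t_j)^{-1/2}\big(M_\sigma(t_j)-M_\sigma(t_{j-1})\big),$$
where $\sigma$ runs over the first $D$ types. Let $\mathcal N_j$ be the centered Gaussian law with independent coordinates of variances $1-\nu_\sigma(t_{j-1})/\nu_\sigma(t_j)$.

For $\omega\in\mathbb R^D$ and $t_{j-1}<N\le t_j$, put
$$\Delta_N=\sum_\sigma\omega_\sigma\nu_\sigma(t_j)^{-1/2}D_\sigma(N),\qquad v_N=\mathbb E[\Delta_N^2].$$
Taylor's formula, (7) and Lemma C.2 give
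$$\begin{aligned}\mathbb E\big|\mathbb E[e^{\mathrm i\Delta_N}\mid\mathcal A_{N-1}]-e^{-v_N/2}\big|&\le\tfrac12\mathbb E\big|\mathbb E[\Delta_N^2\mid\mathcal A_{N-1}]-v_N\big|+\tfrac16\mathbb E|\Delta_N|^3+\tfrac18v_N^2\\&\le C_D(1+|\omega|)^4g_N^{-1}\underline m_N^{-1/4}.\end{aligned}$$
Telescope the sequence $\exp\big(\mathrm i\sum_{K\le N}\Delta_K-\frac12\sum_{K>N}v_K\big)$, with $K$ restricted to the block. By (7), the sum of the $v_N$ over the block differs from the variance of $\langle\omega,\cdot\rangle$ under $\mathcal N_j$ by at most $C_D|\omega|^2/\underline m_{t_{j-1}}$. Using (8) and (9), we obtain
$$\mathbb E\big|\mathbb E[e^{\mathrm i\langle\omega,S_j\rangle}\mid\mathcal A_{t_{j-1}}]-\hat{\mathcal N}_j(\omega)\big|\le C_D(1+|\omega|)^4e^{-\delta\sqrt j/4}.$$

*Step 3: construction.* Take $T_j=j^3$. Chebyshev's inequality allows $\delta_j=16Dj^{-6}$. For each fixed $D$, we then have $T_j\ge10^8D$ and $\epsilon_j\le j^{-2}$ for all large $j$. The same is therefore true with a dimension $D_j$ that increases to infinity slowly enough. We apply Theorem C.3 with these dimensions, starting from a large index.

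By the transfer theorem (Kallenberg, 2002, Theorem 6.10), the $S'_j$ can be realized as functions of $X$ and of an extra independent uniform variable. A second application, with another uniform variable, gives independent standard Brownian motions such that
$$B_\sigma(\nu_\sigma(t_j))-B_\sigma(\nu_\sigma(t_{j-1}))=\nu_\sigma(t_j)^{1/2}S'_{j,\sigma}$$
whenever $\sigma$ is among the first $D_j$ types. The construction involves neither $\alpha$, nor $\phi$, nor $h$.

By the Borel–Cantelli lemma, a.s. $|S_j-S'_j|\le j^{-2}$ for all large $j$. Hence, for each $\sigma$, a.s.
$$M_\sigma(t_j)-B_\sigma(\nu_\sigma(t_j))=O\Big(1+\sum_{i\le j}i^{-2}\nu_\sigma(t_i)^{1/2}\Big)=O\big(j^{-1}\nu_\sigma(t_j)^{1/2}\big).$$
The last step follows from (8), by splitting the sum at $j/2$.

The Gaussian tail bound gives $Z_\sigma(t_j)=O(\sqrt{\log j})$ a.s. Thus $Q_\sigma(t_j)-Z_\sigma(t_j)=O(1/j)$, and so $\Psi_\tau((Q_\sigma(t_j))_\sigma)-G_\tau(t_j)\to0$ a.s. By (8), the bound of Lemma C.1 is summable along $(t_j)$. We conclude that $Q_\tau(t_j)-G_\tau(t_j)\to0$ a.s.

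*Step 4: inside the blocks.* Doob's inequality, Lemma A.1 and (8) give
$$\Big\|\max_{t_{j-1}\le N\le t_j}|M_\tau(N)-M_\tau(t_{j-1})|\Big\|_6\le Cj^{-1/4}\tilde\nu_\tau(t_{j-1})^{1/2}.$$
The normalization changes by a factor $1+O(j^{-1/2})$ within a block. Therefore
$$\mathbb E\max_{t_{j-1}\le N\le t_j}|Q_\tau(N)-Q_\tau(t_{j-1})|^6=O(j^{-3/2}).$$
The same bound holds for $G_\tau$, using the martingale $\nu_\tau^{1/2}G_\tau$, whose second moment is $\nu_\tau$, and Gaussian hypercontractivity. These bounds are summable, so both oscillations tend to zero a.s. Together with Step 3, this proves the proposition. ∎

## Appendix D. The Gaussian law of the iterated logarithm

*Proof of Proposition 2.9.* Write $Z(N)$ for $(Z_\sigma(N))_{\sigma\in\mathcal D}$, which is a standard Gaussian vector.

Fix $\vartheta>1$ and let $K_j=\lfloor\vartheta^j\rfloor$, so that $L_{K_j}\sim\log j$. The chi-square tail bound and the Borel–Cantelli lemma give $\limsup_j|Z(K_j)|/\sqrt{2\log j}\le1$ a.s. By the reflection principle and Borel–Cantelli, a.s. for all large $j$,
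$$\max_{K_j\le N\le K_{j+1}}\big|B_\sigma(\nu_\sigma(N))-B_\sigma(\nu_\sigma(K_j))\big|\le2\big((\nu_\sigma(K_{j+1})-\nu_\sigma(K_j))\log j\big)^{1/2}.$$
Since $\nu_\sigma(K_{j+1})/\nu_\sigma(K_j)\to\vartheta^{w(\sigma)}$, letting $\vartheta\downarrow1$ along a sequence yields $\limsup_N|Z(N)|/\sqrt{2L_N}\le1$ a.s.

Now take $K_j=j^j$. Again $L_{K_j}\sim\log j$, but now $\nu_\sigma(K_{j-1})/\nu_\sigma(K_j)\to0$. Let $Z'_j$ be the vector of standardized increments of the $B_\sigma$ between $\nu_\sigma(K_{j-1})$ and $\nu_\sigma(K_j)$. These vectors are independent and standard Gaussian. By the upper bound, $Z(K_j)-Z'_j=o(\sqrt{\log j})$ a.s.

For $|x|<1$, shifting the Gaussian density and using the symmetry of the ball gives
$$\mathbb P\big(|Z'_j-x\sqrt{2\log j}|\le1\big)\ge j^{-|x|^2}\,\mathbb P(|Z'_j|\le1).$$
This is not summable, so $x$ is a.s. a limit point, by the second Borel–Cantelli lemma. Apply this to a countable dense subset of the ball, and use that the limit set is closed. ∎
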